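# Recovering the Bayesian Posterior by Variational Inference on the Final-Layer Output

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian neural networks quantify uncertainty through a posterior over a large parameter space. Single-pass methods learn a mean and a variance for each input directly, but it has been unclear whether their variance can be the Bayesian one. This paper shows that it can. For an infinitely wide ReLU network of any depth on the $d$-dimensional sphere, we regularize the mean by weight decay and the covariance by an explicit multiple of $\operatorname{tr}\Sigma(x)^{-d/3}$ at uniformly drawn auxiliary inputs. As the sample grows, the learned output distribution converges in total variation to the exact posterior, uniformly over inputs. This holds for regression and softmax classification under any positive Lipschitz input density. The penalty is asymptotically the least KL divergence from the prior needed to produce the covariance $\Sigma$. It is also essentially the only convex pointwise penalty that recovers the posterior variance, and no tuning of the usual Gaussian KL regularizers does so.

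## 1 Introduction

Bayesian neural networks can report how uncertain they are about their own predictions, at the price of a posterior over all weights. A prediction at $x$, however, depends only on the posterior of the output $z=f(x)$. Wei and Khardon (2024) used this observation to propose variational inference on the final-layer output (VIFO). A deterministic network produces the mean and variance of a Gaussian $q(z|x)$. It is trained with the expected log loss and with KL regularizers, placed at the training inputs and at uniformly drawn auxiliary inputs.

The basic question is whether such an objective can give the Bayesian answer. Wei and Khardon showed that VIFO reproduces variational inference in linear models, provided its regularizer couples all the training points. This leaves open the case of practical interest, where the network is deep and the regularizer treats each input separately. For the closely related evidential networks, the known results on loss minimization are largely negative (Bengs et al., 2022; 2023; Shen et al., 2024).

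We give a positive answer for infinitely wide networks. Their posterior correlates outputs only over a distance that shrinks with the sample size. The KL cost of reducing the variance therefore becomes a sum of local costs. The local cost is an inverse power of the variance, whereas the usual regularizer is logarithmic. We call the resulting method VIFO-power.

Our analysis has three parts. First, the output distribution of VIFO-power converges to the exact posterior marginal, uniformly over inputs, in every dimension and at every depth. Its covariance is learned without a matrix over weights or data points, an ensemble, or a separate density model. Second, its regularizer is the output-space form of the KL divergence to the prior, and its optimal value approximates the log evidence. Third, the regularizer is asymptotically unique. In particular, the auxiliary inputs are necessary, and the variance penalty at the training inputs must vanish.

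## 2 VIFO-power

In this section we describe the Bayesian model and then the objective that approximates it. Inputs lie on the unit sphere $\mathbb S^d$, $d\ge1$, with geodesic distance $\theta$ and uniform probability measure $\sigma$. Outputs lie in $\mathbb R^K$. We write $|\cdot|$ for the Euclidean and operator norms.

### 2.1 The Bayesian Model

Let $Z_j(x,x')$ be the kernel of the projection in $L^2(\sigma)$ onto spherical harmonics of degree $j$.

**Assumption 2.1.** Under the prior $\Pi$, the coordinates of $f$ are independent centered Gaussian processes with covariance $k=\sum_j\lambda_jZ_j$. All $\lambda_j$ are positive. For some $a,\nu>0$ and $s=\nu+d/2$, they have an asymptotic expansion $\lambda_j\sim j^{-2s}(a+a'/j+a''/j^2+\cdots)$.

Our main example is a ReLU network with $D\ge1$ hidden layers and independent centered Gaussian parameters. First-layer weights have variance $1$, later weights have variance $2/\text{width}$, and biases have variance $b>0$. At infinite width the covariance is $k_D(x^\top x')$ (Cho and Saul, 2009; Lee et al., 2018), where
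$$k_0(t)=b+t,\qquad k_l(t)=b+k_{l-1}(1)\,\Psi\!\left(\frac{k_{l-1}(t)}{k_{l-1}(1)}\right),\qquad \Psi(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}.$$

**Proposition 2.2.** *This prior satisfies Assumption 2.1 with $\nu=3/2$ and*
$$a=\frac{2^d}{\pi^2}\,\Gamma\!\left(\tfrac{d+1}2\right)\Gamma\!\left(\tfrac{d+3}2\right)\sum_{l=1}^D(1+lb)^{-1/2}.$$

**Assumption 2.3.** Up to a term depending only on $y$, we have $-\log p(y|z)=\Phi(z)-\bar y^\top z$, where $\bar y\in\mathbb R^K$ encodes $y$. The function $\Phi$ is $C^3$, its second and third derivatives are bounded, and $\nabla^2\Phi$ is positive definite at every point.

**Remark 2.4.** Regression with noise precision $\beta$ has $\Phi(z)=\beta z^2/2$ and $\bar y=\beta y$. For softmax classification with $K+1$ classes, we take $z$ in the subspace of logits that sum to zero. The remaining direction is independent under the prior and does not affect predictions.

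**Assumption 2.5.** The data $\mathcal D=\{(x_i,y_i)\}_{i=1}^N$ are i.i.d. The inputs have a positive Lipschitz density $\rho$ with respect to $\sigma$. For some Lipschitz $f_0$, the residual $\bar y-\nabla\Phi(f_0(x))$ is centered and sub-Gaussian given $x$, uniformly in $x$.

We write $p(z|x,\mathcal D)$ for the exact posterior of $f(x)$.

### 2.2 The Objective

Define the constants
$$\gamma=\frac{2\nu}{2\nu+d},\qquad \kappa=\frac d{2\nu},\qquad c=\frac{\pi a^{1-\gamma}}{(d-1)!\,s\,\sin(\pi\gamma)},$$
and the regularizer
$$R(\Sigma)=\frac{c^{1+\kappa}}{2\kappa}\operatorname{tr}\Sigma^{-\kappa}.\tag{1}$$
It depends only on the prior. For ReLU networks $\kappa=d/3$, and depth enters only through $c$.

Let $q(z|x)=\mathcal N(z|\mu(x),\Sigma(x))$, with $\Sigma(x)$ a positive definite $K\times K$ matrix. Draw auxiliary inputs $\tilde x_1,\dots,\tilde x_N$ independently from $\sigma$. VIFO-power minimizes
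$$J(\mu,\Sigma)=\sum_{i=1}^N\Big\{\mathbb E_{q(z|x_i)}[-\log p(y_i|z)]+\frac1NR(\Sigma(\tilde x_i))\Big\}+\frac12\|\mu\|^2\tag{2}$$
over $\mu\in\mathcal H$ and $\Sigma\in\mathcal V_N$. Here $\mathcal H$ is the reproducing kernel Hilbert space of the prior and $\|\cdot\|$ is its norm. The last term is the infinite-width form of weight decay on the last layer, with the hidden layers drawn from the prior.

The class $\mathcal V_N$ must be restricted, since otherwise $\Sigma$ could memorize which inputs are auxiliary.

**Assumption 2.6.** There are numbers $1\le L_N=N^{o(1)}$ such that:

1. Every $\Sigma\in\mathcal V_N$ satisfies $\Sigma(x)\preceq e^{L_N\theta(x,x')}\Sigma(x')$ for all $x,x'$.
2. For every Lipschitz field $S$ of positive definite matrices, there are $\delta>0$ and $\Sigma_N\in\mathcal V_N$ with $\sup_x|N^\gamma\Sigma_N(x)-S(x)|=O(N^{-\delta})$.

One can take all fields that satisfy the first condition with $L_N=\log N$. One can also keep only those that are matrix exponentials of ReLU networks with at most $N$ units, because such networks represent piecewise linear interpolants on polynomially fine grids. Neither choice uses $\rho$ or $f_0$.

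## 3 Exactness of VIFO-power

In this section we compare VIFO-power with exact Bayesian inference. Let
$$w(x)=\rho(x)\nabla^2\Phi(f_0(x)),\qquad \Sigma^*(x)=c\,(Nw(x))^{-\gamma}.$$
Informally, a second-order expansion of the loss turns the part of (2) that depends on $\Sigma$ into
$$\mathcal E(\Sigma)=\int\Big\{\frac N2\operatorname{tr}(w\Sigma)+R(\Sigma)\Big\}d\sigma,\tag{3}$$
whose pointwise minimizer is $\Sigma^*$. Our main theorem shows that the empirical objective finds this covariance and that the result is Bayesian.

**Theorem 3.1.** *Under Assumptions 2.1, 2.3, 2.5 and 2.6 there is $\delta>0$ such that the following holds for large $N$, with probability at least $1-N^{-2}$. Every $(\mu,\Sigma)\in\mathcal H\times\mathcal V_N$ with $J(\mu,\Sigma)\le\inf J+1/N$ satisfies*
$$\sup_{x\in\mathbb S^d}\mathrm{TV}\big(q(z|x),\,p(z|x,\mathcal D)\big)\le N^{-\delta}\qquad\text{and}\qquad \sup_{x\in\mathbb S^d}|\Sigma^*(x)^{-1}\Sigma(x)-I|\le N^{-\delta}.$$

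Both distributions have width of order $N^{-\gamma/2}$. The theorem therefore identifies the covariance including its constant, and the mean to a vanishing fraction of a standard deviation. Every credible set for the class probabilities computed from $q$ has asymptotically the correct posterior mass.

**Remark 3.2.** The covariance can also be fitted on top of a separately trained network. Fix any $\mu$ with $\max_i|\mu(x_i)-f_0(x_i)|=O(N^{-\delta'})$ for some $\delta'>0$, and minimize the sum in (2) over $\Sigma$ alone. The same proof gives the second conclusion of Theorem 3.1.

The next theorem explains the form of the regularizer. It extends the linear equivalence of Wei and Khardon, in asymptotic form, to deep networks and pointwise variance penalties.

**Theorem 3.3.** *Under Assumption 2.1, let $\mu\in\mathcal H$ and let $S$ be a Lipschitz field of positive definite matrices. Let $\mathcal Q_t$ contain all distributions over functions, Gaussian or not, with mean $\mu$ and $\operatorname{Cov}f(x)\preceq tS(x)$ for all $x$. As $t\to0$,*
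$$\inf_{Q\in\mathcal Q_t}\mathrm{KL}(Q\Vert\Pi)=\frac12\|\mu\|^2+(1+o(1))\int R(tS(x))\,d\sigma(x),$$
*where the $o(1)$ does not depend on $\mu$.*

Thus $R$ accounts for the optimal correlations between inputs, although $q$ does not represent them. The value of the objective has a Bayesian meaning as well. Let
$$U(f)=\frac12\|f\|^2-\sum_i\log p(y_i|f(x_i)),\qquad M_N=c\int\operatorname{tr}(Nw)^{1-\gamma}d\sigma .$$

**Theorem 3.4.** *Under the assumptions of Theorem 3.1, both $\inf J$ and $-\log p(y_{1:N}|x_{1:N})$ equal*
$$\min U+(1+o_P(1))\frac{M_N}{2(1-\gamma)}.$$

Hence the variance terms in (2) reproduce, to leading order, the log-determinant that separates the evidence from the MAP objective. We do not claim that $-J$ is a lower bound on the log evidence at finite $N$. The three theorems are proved in Appendices A.2 and A.3.

## 4 Uniqueness of the Regularizer

In this section we ask whether other regularizers could work. It suffices to consider regression with $K=1$ and noise precision $\beta$, under Assumption 2.1. We allow any separate regularizer on the mean, together with variance penalties $A_N$ at training inputs and $R_N$ at auxiliary inputs. The variance then minimizes
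$$\sum_{i=1}^N\Big\{\frac\beta2\Sigma(x_i)+A_N(\Sigma(x_i))+\frac1NR_N(\Sigma(\tilde x_i))\Big\}.\tag{4}$$
We minimize over all $\Sigma$ whose logarithm is $L_N$-Lipschitz, where $L_N\to\infty$ and $L_N=N^{o(1)}$.

Say that a deterministic sequence $(A_N,R_N)$ *recovers the posterior variance* if the following holds for every $\beta>0$ and every positive Lipschitz density $\rho$. There are $\zeta_N\to0$ such that, with probability tending to one, (4) has a minimizer with
$$\sup_x\big|\Sigma(x)/\operatorname{Var}(f(x)|\mathcal D)-1\big|\le\zeta_N .$$

**Theorem 4.1.** *Let $A_N,R_N$ be convex, differentiable and nonincreasing on a fixed interval $(0,t_0)$. If they recover the posterior variance, then for every $u>0$,*
$$A_N'(uN^{-\gamma})\to0,\qquad \frac{R_N'(uN^{-\gamma})}{R'(uN^{-\gamma})}\to1 .$$

At the scale of the posterior variance, (1) is therefore the only choice up to an additive constant.

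The Gaussian KL regularizer of VIFO and its collapsed variant VIFO-mean both give
$$A_N(t)=a_1t-\eta_1\log t,\qquad R_N(t)=N(a_2t-\eta_2\log t),$$
with nonnegative coefficients and $\eta_1+\eta_2>0$. As the next theorem shows, they can fail by an arbitrarily large factor even when tuned on the data.

**Theorem 4.2.** *Fix $\beta$ and $\rho$. With probability tending to one, simultaneously for all such coefficients, every minimizer of (4) satisfies*
$$\sup_x\left|\log\frac{\Sigma(x)}{\operatorname{Var}(f(x)|\mathcal D)}\right|\ge\frac{\min(\gamma,1-\gamma)}6\log\frac{\max\rho}{\min\rho}-1 .$$

The proofs are in Appendix A.4. These two theorems do not cover regularizers that couple the mean and the variance, such as VIFO-mv.

## 5 Related Work

Evidential networks (Sensoy et al., 2018) also learn a distribution over predictions in one pass. Bengs et al. (2022; 2023) showed that natural losses do not make this distribution a faithful measure of epistemic uncertainty. Shen et al. (2024) showed that a broad class of these losses fits a target that does not depend on the sample size. Objective (2) lies outside their setting because the relative weight of its auxiliary term is $1/N$. By Theorem 4.2, reweighting alone would not repair the Gaussian KL regularizer.

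Charpentier et al. (2020) and Carlotti et al. (2026) make the evidence proportional to $N$ times an estimated density, and the latter prove concentration at the true class probabilities. Theorem 3.1 matches a posterior at the scale of its own width, and shows that the appropriate power of the density is $\gamma<1$ for our priors. Zanger et al. (2026) relate the errors of random network distillation to posterior variances at infinite width, using regression onto random targets. Functional variational inference (Sun et al., 2019; Burt et al., 2020) uses joint distributions over sets of inputs.

The power law for the posterior variance is known in regression. It goes back to the equivalent kernel of Silverman (1984). Pauwels et al. (2018) and Chen and Yang (2021) established it for leverage scores of translation-invariant kernels, and Yang et al. (2017) used equivalent kernels for sup-norm analysis. Our Lemma A.2 is a matrix-valued version on the sphere. Proposition 2.2 follows the method of Bietti and Bach (2021). The use of locality and Stein identities to control marginals, as in Lemma A.4, appears in Cui et al. (2024). Our contribution is a pointwise objective that attains the posterior, together with its variational interpretation and its uniqueness.

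The idea for the regularizer comes from density functional theory. There one minimizes an energy over all states with a given one-point density, and approximates the result by the local Thomas–Fermi functional (Lewin et al., 2019). Theorem 3.3 is the analogue for the KL divergence. Its optimizers add pointwise terms to the prior precision, as in Opper and Archambeau (2009). Finally, (2) senses $\rho$ by contrasting two samples, as in the density-ratio estimators of Nguyen et al. (2010).

## 6 Conclusion

A deterministic single-pass model can learn the posterior marginals of a deep, infinitely wide Bayesian network by loss minimization. The required variance penalty is an inverse power at auxiliary inputs, and the prior determines both its exponent and its coefficient.

The results are asymptotic at fixed $d$, and our exponent $\delta$ deteriorates as $d$ grows. They concern near-optimal solutions and predictions at one input at a time. They cover regions of low density, but not inputs outside the support of the data. Future work could study such inputs, priors with feature learning, and the empirical performance of (2).

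## A Proofs

### A.1 Proofs in Section 2

*Proof of Proposition 2.2.* Since $\Psi'(t)=1-\arccos(t)/\pi$, the function $\Psi$ is analytic on $(-1,1)$. Moreover $\Psi(1-u)=1-u+u^{3/2}B(u)$, with $B$ analytic near $0$ and $B(0)=2\sqrt2/(3\pi)$. Because $b>0$, the ratio $k_l(t)/k_l(1)$ lies in $(-1,1)$ for $t\in[-1,1)$. So $k_D$ is analytic on $[-1,1)$.

By induction, $k_l(1)=1+(l+1)b$ and $k_l(1-u)$ is a convergent power series in $\sqrt u$, with
$$k_l(1-u)=k_l(1)-u+B_lu^{3/2}+O(u^2),\qquad B_l=B_{l-1}+B(0)(1+lb)^{-1/2},\quad B_0=0 .$$
For every $M$, the function $k_D$ is thus a linear combination of $(1-t)^{3/2+m}$, $0\le m<2M$, plus a remainder in $C^{2M}[-1,1]$. Applying the spherical Laplacian $M$ times shows that the remainder contributes $O(j^{-2M})$ to $\lambda_j$. By the Funk–Hecke and Rodrigues formulas, $(1-t)^\tau$ contributes
$$\frac{2^{\tau+d-1}\Gamma(\frac{d+1}2)\Gamma(\tau+\frac d2)}{\sqrt\pi\,\Gamma(-\tau)}\cdot\frac{\Gamma(j-\tau)}{\Gamma(j+\tau+d)} .$$
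The last ratio is $j^{-2\tau-d}$ times an asymptotic series in $1/j$ with leading term $1$. This gives the expansion, and $\Gamma(-3/2)=4\sqrt\pi/3$ gives $a$.

Finally, the Taylor coefficients of $\Psi$ at $0$ are nonnegative, and infinitely many are positive, including the linear one. As $b>0$, all Taylor coefficients of $k_1$ are positive, and hence so are those of $k_D$. Each kernel $t^m$ has nonnegative eigenvalues and a positive $m$-th eigenvalue. So all $\lambda_j>0$. ∎

### A.2 Preliminary Estimates

Put
$$h=N^{-1/(2s)},\qquad v=N^{-\gamma}=h^{2\nu},\qquad\text{so that } Nv=h^{-d}=v^{-\kappa}.$$
Throughout, $N$ is large. Constants $C$ and $\delta>0$ may change from line to line and do not depend on $N$, $x$ or $i$. We write $\varepsilon$ for any quantity bounded by $CN^{-\delta}$, so powers of $L_N$ can be absorbed into $\varepsilon$. For positive definite matrices, $S=(1+\varepsilon)S'$ denotes two-sided bounds in the order $\preceq$.

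Partition the sphere into the Voronoi cells of a maximal $r$-separated set, with $r=h^{1+\nu/d}$. Each cell has diameter at most $2r=\varepsilon h$ and measure at least $h^{-\nu}/(CN)$. Call the design *regular* if, in every cell, the numbers of training and auxiliary inputs are within a factor $1\pm h^{\nu/4}$ of their expectations. By Chernoff's bound, this fails with probability at most $e^{-N^\delta}$.

Suppose $B>0$ varies by at most a constant factor on each cell, $|F|\le B$, and $F$ oscillates by at most $\varepsilon B$ on each cell. For a regular design, summing over cells gives
$$\frac1N\sum_iF(x_i)=\int F\rho\,d\sigma+\varepsilon\!\int B\,d\sigma,\qquad \frac1N\sum_iF(\tilde x_i)=\int F\,d\sigma+\varepsilon\!\int B\,d\sigma.\tag{5}$$

For a positive definite matrix $W$, define
$$g_W(x,y)=\sum_j\Big(W+\frac{I}{N\lambda_j}\Big)^{-1}Z_j(x,y),\qquad \omega(x,y)=h^{-d}\Big(1+\frac{\theta(x,y)}h\Big)^{-d-1}.$$
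Note that $\int\omega\,d\sigma(y)\le C$ and $\int\omega\theta\,d\sigma(y)=\varepsilon$. Also $\omega\ge h/C$, and $\omega$ changes by a bounded factor when either argument moves by $h$.

**Lemma A.1.** *Let $\alpha=\min(\nu,1)$. Uniformly for $W$ in a compact set of positive definite matrices, and for $\theta(y,y')\le h$,*
$$|g_W(x,y)|\le C\omega(x,y),\qquad |g_W(x,y)-g_W(x,y')|\le C\big(\theta(y,y')/h\big)^\alpha\omega(x,y),$$
*and $g_W(x,x)=(1+\varepsilon)\,c\,NvW^{-\gamma}$.*

*Proof.* We use the following localization bound (Dai and Xu, 2013, Section 2.6). There is $n=n(d)$ such that if $\phi\in C^n[0,\infty)$ is supported in $[0,2]$ and constant near $0$, then for integers $m\ge1$ and $i=0,1$,
$$\Big|\nabla_y^i\sum_j\phi(j/m)Z_j(x,y)\Big|\le C\|\phi\|_{C^n}\,m^{d+i}(1+m\theta(x,y))^{-d-1}.\tag{6}$$

By diagonalizing, we may take $W$ scalar. Extend $1/\lambda_j$ to a function $P(t)\asymp(1+t)^{2s}$ with $|P^{(i)}(t)|\le C(1+t)^{2s-i}$ for $i\le n$. To do so, truncate the expansion of $1/\lambda_j$ at relative order $j^{-n}$, interpolate the remainder by disjoint bumps, and adjust on a bounded interval.

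Let $\hat g=(W+h^{2s}P)^{-1}$. Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and let $m_0$ be the power of two in $[1/h,2/h)$. Apply the dyadic partition $\chi(t/m)-\chi(2t/m)$ to $\hat g-W^{-1}$ for $m\le m_0$, and to $\hat g$ for $m>m_0$. This gives
$$\hat g(j)=W^{-1}\chi(j/m_0)+O(h^{2s})\mathbf 1_{j=0}+\sum_{m=1,2,4,\dots}\phi_m(j/m),$$
where $\phi_m$ is supported in $[1/2,2]$ and $\|\phi_m\|_{C^n}\le C\min(mh,1/(mh))^{2s}$.

The first two terms obey both claimed bounds, by (6) and $2s>1$. By (6), the kernel of $\phi_m$ is at most $C(mh)^{2s-1}\omega$ if $mh\le1$, and at most $C(mh)^{-2\nu}\omega$ otherwise. Its increments gain a factor
$$\min(1,m\theta(y,y'))\le(mh)^\alpha(\theta(y,y')/h)^\alpha .$$
All the resulting geometric series converge.

On the diagonal, degrees $j\le h^{-1/2}$ contribute $O(h^{-d/2})$. For the others, $Z_j(x,x)=(1+\varepsilon)2j^{d-1}/(d-1)!$ and $\lambda_j=(1+\varepsilon)aj^{-2s}$. Therefore
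$$g_W(x,x)=(1+\varepsilon)\frac2{(d-1)!}\int_0^\infty\frac{t^{d-1}\,dt}{W+t^{2s}/(aN)}=(1+\varepsilon)\,c\,N^{1-\gamma}W^{-\gamma}.\qquad∎$$

Define $k_x:\mathbb R^K\to\mathcal H$ by $k_xe=k(\cdot,x)e$, so that $k_x^*f=f(x)$. For positive definite weights $H_i$, put
$$A=I+\sum_ik_{x_i}H_ik_{x_i}^*,\qquad G(x,y)=k_x^*A^{-1}k_y .$$
Thus $G$ is the posterior covariance under Gaussian observations with precisions $H_i$.

**Lemma A.2.** *Let $H$ be any Lipschitz field of positive definite matrices, and set $w=\rho H$. Suppose the design is regular and $H_i=H(x_i)+\varepsilon$. Then, uniformly in $x$:*

(a) $\sum_i|G(x,x_i)|\le C$.

(b) $G(x,x)=(1+\varepsilon)\,c\,(Nw(x))^{-\gamma}$.

(c) $\sum_iG(x,x_i)H_iF(x_i)=F(x)+\varepsilon$ *for every fixed Lipschitz $F$.*

*Proof.* For a finitely supported vector measure $\xi$, put
$$\|\xi\|_*=\sup_x\int\omega(x,y)\,d|\xi|(y),\qquad u=N\int G(\cdot,y)\,d\xi(y),\qquad B=\|\xi\|_*+\|u\|_\infty .$$
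Comparing harmonic coefficients gives
$$u(x)=N^{-1}\langle g_W(x,\cdot),u\rangle+\int g_W(x,y)Wu(y)\,d\sigma(y).$$
Since $Au=N\int k_y\,d\xi(y)$, it follows that for every $W$,
$$u(x)=\int g_W(x,y)\,d\xi(y)+\int g_W(x,y)Wu(y)\,d\sigma(y)-\frac1N\sum_ig_W(x,x_i)H_iu(x_i).\tag{7}$$

Regularity gives $N^{-1}\sum_i\omega(x,x_i)\le C$. Take $W=I$ in (7). Lemma A.1 and the symmetry of $g_W$ give
$$|u(x)-u(x')|\le CB(\theta(x,x')/h)^\alpha\qquad\text{for }\theta(x,x')\le h .$$

Now take $W=w(x)$. The function $y\mapsto g_W(x,y)H(y)u(y)$ is bounded by $CB\omega$ and oscillates by $\varepsilon B\omega$ on each cell. By (5), the last two terms of (7) sum to
$$\int g_W(x,y)(w(x)-w(y))u(y)\,d\sigma(y)+\varepsilon B=\varepsilon B .$$
Taking the supremum over $x$ in (7) and absorbing $\varepsilon\|u\|_\infty$, we obtain
$$\|u\|_\infty\le C\|\xi\|_*,\qquad u(x)=\int g_{w(x)}(x,y)\,d\xi(y)+\varepsilon\|\xi\|_* .$$

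For (a), take $\xi=N^{-1}\sum_ie_i\delta_{x_i}$ with arbitrary vectors $|e_i|\le1$. For (b), take $\xi=e\delta_x/N$ with $|e|=1$, for which $\|\xi\|_*=v$. For (c), take $\xi=N^{-1}\sum_iH_iF(x_i)\delta_{x_i}$. By (5), the last integral is then $\big(\int g_{w(x)}\,d\sigma\big)w(x)F(x)+\varepsilon$, and $\int g_W\,d\sigma=W^{-1}+O(1/N)$. ∎

### A.3 Proofs in Section 3

Unless stated otherwise, $H(x)=\nabla^2\Phi(f_0(x))$. Let $\hat f$ minimize the strongly convex function $U$.

**Lemma A.3.** *With probability at least $1-N^{-2}$, the design is regular and $\hat f(x_i)=f_0(x_i)+\varepsilon$ for all $i$.*

*Proof.* Use the weights $H_i=H(x_i)$. Let $e_i=\bar y_i-\nabla\Phi(f_0(x_i))$ and
$$r_i(t)=\nabla\Phi(f_0(x_i)+t)-\nabla\Phi(f_0(x_i))-H_it=O(|t|^2).$$
The equation $\nabla U(f)=0$ is equivalent to
$$f=\sum_iG(\cdot,x_i)\big[H_if_0(x_i)+e_i-r_i(t_i)\big],\qquad t_i=f(x_i)-f_0(x_i).$$

Since $G$ is a covariance, Lemma A.2(b) gives $|G(x,y)|\le Cv$. With (a), this gives $\sum_i|G(x,x_i)|^2\le Cv$. Given a regular design, a sub-Gaussian union bound shows that
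$$\max_l\Big|\sum_iG(x_l,x_i)e_i\Big|\le C\sqrt{v\log N}$$
with probability at least $1-N^{-3}$.

Evaluating the equation for $f$ at the training inputs gives a fixed-point equation $t=T(t)$. By (a) and (c), $\|T(t)\|_\infty\le N^{-\delta}+C\|t\|_\infty^2$. Brouwer's theorem gives a fixed point with $\|t\|_\infty\le2N^{-\delta}$. The corresponding stationary point of $U$ must be $\hat f$. ∎

We work on this event from now on. Let $\hat A,\hat G$ correspond to the weights $\hat H_i=\nabla^2\Phi(\hat f(x_i))$. Lemma A.2 applies to them, so $\hat G(x,x)=(1+\varepsilon)\Sigma^*(x)$. Taylor expansion gives
$$U(\hat f+\Delta)=U(\hat f)+\frac12\langle\Delta,\hat A\Delta\rangle+\sum_i\psi_i(\Delta(x_i)),\qquad|\nabla^l\psi_i(t)|\le C|t|^{3-l}\quad(l=0,1,2).\tag{8}$$

**Lemma A.4.** $\ \sup_x\mathrm{TV}\big(p(z|x,\mathcal D),\,\mathcal N(\hat f(x),\hat G(x,x))\big)\le C\sqrt v$.

*Proof.* Fix $x$, and let $E\subset\mathcal H$ be spanned by the ranges of $k_x,k_{x_1},\dots,k_{x_N}$. This space contains $\hat f$ and is invariant under $\hat A$. A standard Gaussian vector in $E$ has the prior law at these inputs. So the posterior of $\Delta=f-\hat f$ is represented by the law $P$ on $E$ with density proportional to $e^{-U(\hat f+\Delta)}$.

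*A modified posterior.* Let $\tau=v^{1/4}$ and $\tilde\psi_i(t)=\chi(|t|/\tau)\psi_i(t)$, with $\chi$ as in Lemma A.1. Then
$$|\nabla^2\tilde\psi_i|\le C\tau,\qquad|\nabla\tilde\psi_i(t)|\le C\min(|t|^2,\tau|t|).$$
Define $\tilde U$ and $\tilde P$ by using $\tilde\psi_i$ in (8). We have $\nabla^2\tilde U\succeq\hat A/2$. By the Bakry–Émery criterion and Herbst's argument (Bakry et al., 2014, Chapter 5), every functional $\langle u,\Delta\rangle$ is sub-Gaussian about its mean under $\tilde P$, with variance proxy $2\langle u,\hat A^{-1}u\rangle$. For the coordinates of $\Delta(x_i)$ this is at most $Cv$.

The identity $\mathbb E_{\tilde P}\nabla\tilde U=0$ reads
$$\mathbb E_{\tilde P}\Delta=-\sum_i\hat G(\cdot,x_i)\,\mathbb E_{\tilde P}\nabla\tilde\psi_i(\Delta(x_i)).$$
By Lemma A.2(a), $m=\max_i|\mathbb E_{\tilde P}\Delta(x_i)|$ satisfies $m\le C\tau(m+\sqrt v)$, so $m\le\sqrt v$. With $\mathcal B=\{\Delta:\max_i|\Delta(x_i)|\le\tau\}$, we conclude that
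$$\max_i\mathbb E_{\tilde P}|\Delta(x_i)|^4\le Cv^2,\qquad 1-\tilde P(\mathcal B/2)\le\zeta:=CN\exp(-v^{-1/2}/C).$$

*Its marginal.* Put $Z=\Delta(x)$ and $T=\sum_i\hat G(x,x_i)\nabla\tilde\psi_i(\Delta(x_i))$. Lemma A.2(a) and Minkowski's inequality give $\mathbb E_{\tilde P}|T|^2\le Cv^2$. Integration by parts in the directions $\hat G(\cdot,x)e$ gives, for smooth compactly supported $\phi$,
$$\hat G(x,x)\,\mathbb E_{\tilde P}\nabla\phi(Z)=\mathbb E_{\tilde P}[\phi(Z)(Z+T)].$$
The score of $Z$ is therefore $-\hat G(x,x)^{-1}(Z+\mathbb E_{\tilde P}[T|Z])$. By the Gaussian logarithmic Sobolev inequality,
$$\mathrm{KL}\big(\mathrm{Law}_{\tilde P}(Z)\,\Vert\,\mathcal N(0,\hat G(x,x))\big)\le\tfrac12\mathbb E_{\tilde P}|\hat G(x,x)^{-1/2}T|^2\le Cv .$$
Pinsker's inequality gives the claim for $\tilde P$.

*Removing the modification.* Marginals of log-concave functions are log-concave (Prékopa, 1973), so $F(t)=P(t\mathcal B)$ is log-concave in $t>0$. The densities of $P$ and $\tilde P$ are proportional on $\mathcal B$, whence $F(1)/F(1/2)\le e^{2\zeta}$. Log-concavity then gives $F(t)\le F(1)e^{4\zeta t}$ for $t\ge1$.

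On the other hand, strong convexity and integration by parts give
$$\mathbb E_P\|\Delta\|^2\le\mathbb E_P\langle\Delta,\nabla U(\hat f+\Delta)\rangle=\dim E\le K(N+1).$$
Since $|\Delta(x_i)|\le C\|\Delta\|$, Markov's inequality gives $F(N^2)\ge1-CN^{-2}$. Hence $P(\mathcal B)\ge1-CN^{-2}$, and so $\mathrm{TV}(P,\tilde P)\le CN^{-2}$. ∎

*Proof of Theorem 3.1.* Let $V(m,S)=\mathbb E_{z\sim\mathcal N(m,S)}\Phi(z)-\Phi(m)\ge0$. Then $J(\mu,\Sigma)=U(\mu)+F_\mu(\Sigma)$, where
$$F_\mu(\Sigma)=\sum_iV(\mu(x_i),\Sigma(x_i))+\frac1N\sum_iR(\Sigma(\tilde x_i)).$$
Taylor's theorem gives
$$V(m,S)=\tfrac12\operatorname{tr}(\nabla^2\Phi(m)S)+O(|S|^{3/2}),\qquad|\nabla_mV(m,S)|\le C|S|.\tag{9}$$
For $m$ in a bounded set, convexity and positivity of the Hessian give
$$\Phi(m+t)-\Phi(m)-\nabla\Phi(m)^\top t\ge\min(|t|^2,1)/C,\qquad V(m,S)\ge\min(|S|,1)/C.\tag{10}$$
The second bound follows by averaging the first. By Assumption 2.6, choose $\Sigma_N\in\mathcal V_N$ with $\Sigma_N=(1+\varepsilon)\Sigma^*$.

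*Step 1: the covariance is small.* Comparison with $(\hat f,\Sigma_N)$ shows that the nonnegative quantities $U(\mu)-U(\hat f)$ and $F_\mu(\Sigma)$ are both at most $CNv$. By (10), at most $CNv$ indices have $|\mu(x_i)-\hat f(x_i)|>1$.

The ball of radius $1/L_N$ around any $x$ therefore contains at least $NL_N^{-d}/C$ training inputs at which $\mu$ is bounded. At these inputs $|\Sigma(x_i)|\ge|\Sigma(x)|/e$. By (10), $NL_N^{-d}\min(|\Sigma(x)|,1)\le CNv$, and hence
$$\sup_x|\Sigma(x)|\le CL_N^dv .$$

*Step 2: the mean.* Let $\mu_\Sigma=\hat f+\Delta$ minimize $J(\cdot,\Sigma)$. By (8), it is the unique solution of
$$\Delta=-\sum_i\hat G(\cdot,x_i)\big[\nabla\psi_i(\Delta(x_i))+\nabla_mV(\hat f(x_i)+\Delta(x_i),\Sigma(x_i))\big].$$
By Lemma A.2(a) and (9), the right side has sup norm at most $C(\max_i|\Delta(x_i)|^2+L_N^dv)$. Brouwer's theorem, as in Lemma A.3, gives $\|\Delta\|_\infty\le CL_N^dv$. Strong convexity gives $\|\mu-\mu_\Sigma\|^2\le2/N$. Since $\gamma<1$,
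$$\|\mu-\hat f\|_\infty\le C(L_N^dv+N^{-1/2})=\varepsilon\sqrt v .$$

*Step 3: the covariance.* We now know that $\mu(x_i)=f_0(x_i)+\varepsilon$. By (9) and Step 1,
$$V(\mu(x_i),\Sigma(x_i))=(1+\varepsilon)\tfrac12\operatorname{tr}(H(x_i)\Sigma(x_i)).$$
By Assumption 2.6, both $\operatorname{tr}(H\Sigma)$ and $R(\Sigma)$ vary by a factor $1+\varepsilon$ on each cell. So (5) gives $F_\mu(\Sigma)=(1+\varepsilon)\mathcal E(\Sigma)$, and the same holds for $\Sigma_N$. From $F_\mu(\Sigma)\le F_\mu(\Sigma_N)+1/N$ we obtain
$$\mathcal E(\Sigma)\le(1+\varepsilon)\mathcal E(\Sigma^*).$$

Write $\Sigma=vS$ and $S^*=cw^{-\gamma}$. Then $\mathcal E(\Sigma)=Nv\int\{\frac12\operatorname{tr}(wS)+R(S)\}\,d\sigma$. The integrand has gradient $\frac12w-\frac12(S/c)^{-1/\gamma}$ in $S$, which vanishes at $S^*$. Its Hessian is positive definite, because $t^{-\kappa}$ has positive second derivative. As $w$ ranges over a compact set, the integrand exceeds its minimum by at least $\min(|S-S^*|^2,1)/C$. Hence
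$$\int\min(|S-S^*|^2,1)\,d\sigma\le N^{-\delta}.$$

Every ball of radius $N^{-\delta/(2d)}$ thus contains a point where $|S-S^*|^2\le CN^{-\delta/2}$. Both fields vary by a factor $1+\varepsilon$ on such a ball, so $\Sigma=(1+\varepsilon)\Sigma^*$ everywhere.

Steps 2 and 3 show that $q(z|x)$ is within total variation $\varepsilon$ of $\mathcal N(\hat f(x),\hat G(x,x))$. Lemma A.4 completes the proof. For Remark 3.2, use Steps 1 and 3, comparing $F_\mu(\Sigma)$ with $F_\mu(\Sigma_N)$. ∎

**Lemma A.5.** *Let $H$ be any Lipschitz positive definite field, and define $M_N$ using $w=\rho H$. Let*
$$\Lambda(t)=\log\det\Big(I+t\sum_ik_{x_i}H(x_i)k_{x_i}^*\Big).$$
*Then $\Lambda(1)=(1+o_P(1))M_N/(1-\gamma)$.*

*Proof.* Let $G_t$ correspond to the weights $tH(x_i)$. For fixed $t>0$ and a regular design, Lemma A.2(b) and (5) give
$$\Lambda'(t)=\sum_i\operatorname{tr}\big(H(x_i)G_t(x_i,x_i)\big)=(1+\varepsilon)t^{-\gamma}M_N .$$
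Since $\Lambda'$ is decreasing, dominated convergence lets us integrate this over $[t_0,1]$ for any fixed $t_0>0$. For the remaining interval, concavity of $\log\det$ gives
$$\mathbb E\Lambda(t_0)\le K\sum_jZ_j(x,x)\log(1+Ct_0N\lambda_j)\le C(t_0N)^{1-\gamma}$$
once $t_0N\ge1$, with $C$ independent of $t_0$. Apply Markov's inequality and let $t_0\to0$. ∎

*Proof of Theorem 3.3.* Let $Q_0$ be the law of $f-\mu$ under $Q$. Then
$$\mathrm{KL}(Q\Vert\Pi)=\tfrac12\|\mu\|^2+\mathrm{KL}(Q_0\Vert\Pi).$$
Indeed, on a finite set of inputs the corresponding identity follows from the Gaussian density, and each term increases to the stated one as the set grows. So we may assume $\mu=0$.

Take $\rho=1$ and $H=(S/c)^{-1/\gamma}$. Then $\int R(vS)\,d\sigma=M_N/(2\kappa)$. Fix a sequence of regular designs along which the asymptotics of Lemma A.5 hold. Let $Y(f)=\frac12\sum_if(x_i)^\top H(x_i)f(x_i)$, so that $-\log\mathbb E_\Pi e^{-Y}=\Lambda(1)/2$. For $Q\in\mathcal Q_v$, the Gibbs variational inequality and (5) give
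$$\mathrm{KL}(Q\Vert\Pi)\ge\frac{\Lambda(1)}2-\mathbb E_QY\ge\frac{M_N}2\Big(\frac1{1-\gamma}-1-o(1)\Big)=(1-o(1))\frac{M_N}{2\kappa}.$$

The centered Gaussian law $Q\propto e^{-Y}\Pi$ attains equality in the first step. By Lemma A.2(b), its marginal covariance is $(1+\varepsilon)vS$. So it belongs to $\mathcal Q_{(1+\varepsilon)v}$ and has divergence $(1+o(1))M_N/(2\kappa)$. The infimum is monotone in $t$, and consecutive values of $v=N^{-\gamma}$ have ratio tending to one. This gives the result for all $t\to0$. ∎

*Proof of Theorem 3.4.* Step 3 and $U(\mu)\ge U(\hat f)$ bound $\inf J$ from below. The pair $(\hat f,\Sigma_N)$ bounds it from above. Together they give
$$\inf J=U(\hat f)+(1+\varepsilon)\mathcal E(\Sigma^*),\qquad\mathcal E(\Sigma^*)=\frac{M_N}2\Big(1+\frac1\kappa\Big)=\frac{M_N}{2(1-\gamma)}.$$

The evidence is $(2\pi)^{-\dim E/2}\int_Ee^{-U}$. In Lemma A.4, both $P$ and $\tilde P$ give $\mathcal B$ probability $1-o(1)$. Replacing $U$ by $\tilde U$ therefore changes the log evidence by $o(1)$. Moreover, $\tilde U(\hat f+\Delta)-U(\hat f)$ lies between the two quadratic forms
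$$\tfrac12\|\Delta\|^2+\tfrac12(1\pm\varepsilon)\sum_i\Delta(x_i)^\top H(x_i)\Delta(x_i).$$
Up to $o(1)$, the negative log evidence minus $U(\hat f)$ thus lies between $\frac12\Lambda(1-\varepsilon)$ and $\frac12\Lambda(1+\varepsilon)$. As $\Lambda$ is concave and increasing with $\Lambda(0)=0$, both are $(1+o(1))\Lambda(1)/2$. Lemma A.5 finishes the proof. ∎

### A.4 Proofs in Section 4

In regression, Lemma A.2(b) gives $\operatorname{Var}(f(x)|\mathcal D)=(1+\varepsilon)vu^*(x)$ for regular designs, where $u^*=c(\beta\rho)^{-\gamma}$.

*Proof of Theorem 4.1.* Put
$$a_N(u)=-A_N'(vu),\qquad r_N(u)=-R_N'(vu)/N,\qquad r^*(u)=-R'(vu)/N=\tfrac12(c/u)^{1/\gamma}.$$
On any compact subset of $(0,\infty)$, the functions $a_N$ and $r_N$ are eventually nonnegative and nonincreasing. Note that $r^*(u^*)=\beta\rho/2$.

Given $\beta$ and $\rho$, choose regular designs and minimizers such that $u_N=\Sigma/v\to u^*$ uniformly. Let $\phi$ be Lipschitz. The feasible set is convex in $\log\Sigma$, and it contains $\log(vu^*)+\phi$ for large $N$. Differentiating (4) along the segment toward this point gives
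$$\frac1N\sum_i\Big[\phi_Nu_N\Big(\frac\beta2-a_N(u_N)\Big)\Big](x_i)-\frac1N\sum_i\big[\phi_Nu_Nr_N(u_N)\big](\tilde x_i)\ge0,\tag{11}$$
where $\phi_N=\phi+\log(u^*/u_N)\to\phi$ uniformly.

First take $\rho=1$, so that $u^*$ is constant. With $\phi=1$, (11) and monotonicity give $\limsup(a_N+r_N)(u)\le r^*(u^*)$ for $u>u^*$. With $\phi=-1$, they give $\liminf(a_N+r_N)(u)\ge r^*(u^*)$ for $u<u^*$. Varying $\beta$ shows that $a_N+r_N\to r^*$ pointwise.

By Helly's selection theorem, every subsequence has a further subsequence along which $a_N\to a_\infty$ and $r_N\to r_\infty$ pointwise. The limits are nonincreasing and have a continuous sum. So each is continuous, and the convergence is locally uniform.

Now pass to the limit in (11) for general $\rho$, using both $\phi$ and $-\phi$. Since $\phi$ is arbitrary,
$$\rho\,(\beta/2-a_\infty(u^*))=r_\infty(u^*)\quad\text{everywhere}.$$
Substituting $\beta\rho/2=a_\infty(u^*)+r_\infty(u^*)$ gives $(1-\rho)a_\infty(u^*)=0$. Choosing a nonconstant $\rho$ and varying $\beta$ shows that $a_\infty=0$ and $r_\infty=r^*$. All subsequential limits agree, which proves the theorem. ∎

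*Proof of Theorem 4.2.* Assume the design is regular. All estimates below are uniform in the coefficients. Define
$$\Sigma^\circ=\frac{\eta_1\rho+\eta_2}{(\beta/2+a_1)\rho+a_2},\qquad\varpi=\frac{\eta_1\rho+\eta_2}{\eta_1+\eta_2}\ge\min\rho .$$
The function $\log\Sigma^\circ$ is $C$-Lipschitz, so $\Sigma^\circ$ is feasible. Write a minimizer as $\Sigma=\Sigma^\circ e^\phi$, where $\phi$ is $CL_N$-Lipschitz.

Subtract the value of (4) at $\Sigma^\circ$ from its value at $\Sigma$, and divide by $N(\eta_1+\eta_2)$. Apply (5) to $\Sigma$, to $\Sigma^\circ$, and to $\phi-\min\phi$. The result is
$$\int\varpi\,\big((1-\varepsilon)e^\phi-1-\phi\big)\,d\sigma\le\varepsilon .$$
Absorb $\log(1-\varepsilon)$ into $\phi$ and use $e^t-1-t\ge\min(t^2,1)/3$. The ball argument at the end of Step 3 gives $\|\phi\|_\infty=\varepsilon$.

As a function of $t=\log\rho$, the quantity $\log\Sigma^\circ$ is within $\log2$ of
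$$\max(t+\log\eta_1,\log\eta_2)-\max(t+\log(\beta/2+a_1),\log a_2).$$
This function has at most three linear pieces, with slopes in $\{-1,0,1\}$. The range of $\log\rho$ is an interval of length $\ell=\log(\max\rho/\min\rho)$, so one piece covers a subinterval of length at least $\ell/3$.

The target $\log(vu^*)$ has slope $-\gamma$ in $t$. At one end of that subinterval, it therefore differs from the piecewise linear function by at least $\min(\gamma,1-\gamma)\ell/6$. Since $\log2+\varepsilon<1$, the theorem follows. ∎
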